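\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\ans}{\mathrm{ans}}

\title{Soft Indexing: Every Attention Layer Counts,\\ Even at Infinite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that masked softmax transformers form a strict depth hierarchy when they compute with exact real numbers. For every constant $k$ we give a task, \emph{$k$-fold soft indexing}, that $k$ layers of constant size can solve, whereas $k-1$ layers need dimension $\Omega(n^{2/(k(k+1))})$ on inputs of length $n$. We assume nothing about precision, norms or margins. The embeddings are arbitrary, and the weights may depend on $n$. The missing attention layer cannot be replaced by $n^{o(1)}$ small RNN, state-space or masked linear-attention layers either.

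This answers a question of Kozachinskiy, Opazo and Urrutia in their model, where tasks may use arbitrary finite alphabets. Our lower bound needs these alphabets to be very large as a function of $n$, and the case of polynomial-size alphabets remains open. The main tool is a replacement for the pigeonhole principle that works for real-valued messages.
\end{abstract}

\section{Introduction}

A standard way to measure what depth gives to a transformer is to ask it to compose functions that are described in its input. \citet{peng2024} showed by communication complexity that one small layer cannot compose two functions. \citet{chen2025} extended this line of work to any constant number of layers, for transformers with masking. Their \emph{sequential function composition} task is easy for $L+1$ layers, while $L$ layers need the product of dimension and precision to be at least $n^{2^{-4L}}$. \citet{ye2026} adapted the argument to hybrids of softmax and linear attention.

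All these proofs count bits. A block of tokens can send only a few bits to a later token, so many different blocks must send the same message. With real numbers this step is false, since one coordinate can encode a whole block. It is therefore natural to ask whether the limitations come from the architecture or only from its arithmetic.

For one layer they come from the architecture, as \citet{strassen2025} showed using the VC dimension. \citet{indexing2026} took this technique to many layers through the \emph{indexing} primitive, in which a list of bits is followed by a position and the bit at this position must be returned. They proved that no constant number of small RNN, state-space (SSM) or masked linear-attention layers can do it, at any precision. One softmax layer can, so the argument does not reach transformers. They left open the problem of proving lower bounds for multi-layer infinite-precision transformers, even with masking.

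Recently, \citet{dooley2026} made the first progress on this problem by bounding the VC dimension of a whole real-valued transformer by a polynomial in $n$. It follows that some non-explicit functions are inexpressible, and that a transformer cannot extract arbitrary bits from numbers with more than polynomially many bits. These limitations hold for all constant depths at once. They do not say whether a third layer can do anything that two cannot. In this paper, we show that every additional layer can.

\paragraph{Our results}
In ordinary indexing, an index $x$ selects one entry of a table $c=(c_1,\ldots,c_m)$. In \emph{soft indexing}, it selects the weighted sum
\[
f_c(x)=c_1\cdot 1^x+c_2\cdot 2^x+\dots+c_m\cdot m^x .
\]
Up to normalization, this is what an attention head returns on the query $x$ when its keys are $\ln 1,\ldots,\ln m$. In the $k$-fold task, $k$ tables of integers are followed by one last token. The last token gives the index into the nearest table. The value obtained from each table, combined with an offset from the last token, gives the index into the table before it. The output is the final value.

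Our results are the following, for every constant $k$.
\begin{itemize}
\item $k$ masked softmax layers of size $O(1)$ solve the $k$-fold task, however large the entries are.

\item If the entries may be large enough, then $k-1$ masked softmax layers need dimension $\Omega(n^{2/(k(k+1))})$. The softmax is exact, and the weights and embeddings are arbitrary real numbers. Larger MLPs do not lower this bound. They only increase the range of entries at which it takes effect.

\item Adding $n^{o(1)}$ RNN, SSM or masked linear-attention layers of size $n^{o(1)}$, in any order, does not help. For such hybrids the exponent is exact: one SSM layer of dimension $O(n^{2/(k(k+1))})$ does replace one attention layer.
\end{itemize}

Table~\ref{tab:main} compares this with earlier work. To our knowledge, ours is the first separation beyond one layer that holds for exact softmax with arbitrary embeddings and length-dependent weights.

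\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Precision & Depths separated & Alphabets \\
\midrule
\citet{chen2025} & $n^{o(1)}$ bits & $L$ from $L+1$ & polynomial \\
\citet{indexing2026} & infinite & $1$ from $2$ & polynomial \\
\citet{dooley2026} & infinite & none & large \\
This paper & infinite & $L$ from $L+1$ & very large \\
\bottomrule
\end{tabular}
\caption{Lower bounds for masked softmax transformers on explicit tasks.}
\label{tab:main}
\end{table}

The last column is the limitation of our result. Both the input and the output alphabets grow with $n$, and the bound that the proof gives for them is of tower type. Large alphabets do not by themselves make the task hard, since one more layer of constant size solves it.

Our proof keeps the outline of \citet{chen2025}: tables of decreasing lengths, offsets known only to the last token, and an induction that makes many computations ask the same attention queries. At infinite precision, no two inputs need to produce the same query. We therefore also run the network on hidden states that no input produces. The key lemma says that a real number in the network can be set to one common value for many such computations, at the cost of giving up correctness at one index. The reason is that the admissible values of this number form boundedly many intervals, and these intervals are forced to overlap.

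The lemma needs the values read from a table to range over a set much larger than the complexity of the network. These values are the next indices, so an ordinary table would have to be longer than the input. Soft indexing avoids this problem: a table with $m$ entries accepts every index, and its values at \emph{any} $m$ indices are linearly independent functions of the entries.

\subsection{Further related work}
Precision can change what a network computes. Recurrent networks with unbounded precision simulate Turing machines~\citep{siegelmann1995}, and \citet{chakrabarti2026} give tradeoffs between precision and expressivity for one-layer transformers. \citet{zubic2026} prove a depth hierarchy for SSMs by communication complexity, and \citet{yang2026} bound the VC dimension of transformers with hard attention.

Lower bounds on the number of real-valued messages go back to \citet{abelson1980}. They assume that the messages depend smoothly on the input, which an arbitrary embedding need not do. Our Lemma~\ref{lem:fix} is a finite density version of a fact from model theory: in an o-minimal structure, a tuple of $p$ elements has dp-rank at most $p$~\citep{dolich2011,kaplan2013}. The proof of Lemma~\ref{lem:wedge} uses the standard argument that finite VC dimension bounds alternation along an indiscernible sequence~\citep{simon2015}. We prove both lemmas directly.

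\section{Preliminaries}

We write $[N]=\{1,\ldots,N\}$.

\subsection{Definable sets and arithmetic complexity}

A subset of $\R^p$ is \emph{definable} if it is given by a first-order formula over the reals that uses $+,\times,<,\exp$ and real constants. A map is definable if its graph is. A \emph{definable family} is the collection of all sets $\{\theta:(\theta,b)\in X\}$, where $X\subseteq\R^{p}\times\R^e$ is a fixed definable set and the parameter $b$ ranges over $\R^e$. We need one fact about these notions. Single points count as intervals.

\begin{theorem}[\citealp{wilkie1996}; {\citealp[Chapter 3]{dries1998}}]
\label{thm:omin}
For every definable family of subsets of $\R$ there is a number $C$ such that each set in the family is a union of at most $C$ intervals.
\end{theorem}

A map has \emph{arithmetic complexity} at most $t$ if an algorithm with real constants computes it in at most $t$ steps. A step is an arithmetic operation, an exponentiation, a branching on a comparison, or an output. We let division by zero return $0$. Such an algorithm unrolls into a tree of depth at most $t$, so the map is definable, jointly in its arguments and its constants. For a given $t$ and a given number of arguments there are finitely many such trees, up to the values of the constants.

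\subsection{Layers and tasks}

We use the model of \citet{indexing2026}. A \emph{task} is a function $T\colon\Sigma_1\times\dots\times\Sigma_n\to\Gamma$ between finite sets. A \emph{layer} of dimension $d$ is a map $(\R^d)^n\to(\R^d)^n$.

\begin{definition}
A sequence of layers \textbf{solves} $T$ if there are an embedding, assigning a vector in $\R^d$ to each pair of a symbol and a position, and a matrix $A\in\R^{\Gamma\times d}$ with the following property. For every input $\sigma$, let $y$ be the vector at the last position after the layers are applied to the embedded input. Then $A_{T(\sigma)}\,y>A_\gamma\, y$ for all $\gamma\ne T(\sigma)$.
\end{definition}

Here $A_\gamma$ is the row of $A$ with index $\gamma$. We say that $y$ \emph{decodes to} $\gamma$ if $A_\gamma y>A_{\gamma'}y$ for all $\gamma'\neq\gamma$.

\paragraph{Soft indexing task.}
Let $k,B\ge1$, and let $W\ge2$ be even. Set
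\[
m_1=W,\qquad m_{t+1}=m_t\cdot W^{k-t+1}\quad(1\le t<k).
\]
The input of the task $\SI(k,W,B)$ lists the \emph{tables} $c^{(k)},c^{(k-1)},\ldots,c^{(1)}$ in this order, one entry per token, where $c^{(t)}\in[B]^{m_t}$. The last token holds the \emph{offsets} $w=(w_1,\ldots,w_k)\in[W]^k$. The output is $i_k$, where
\begin{equation}
\label{eq:task}
i_0=0,\qquad i_t=f_{c^{(t)}}(W i_{t-1}+w_t),\qquad f_c(x)=\sum_j c_j\, j^{x}.
\end{equation}
The output alphabet $\Gamma$ consists of the integers from $1$ to the largest possible output. We have $m_k=W^{k(k+1)/2}$, and the input length $n=1+m_1+\dots+m_k$ lies between $m_k$ and $2m_k$. Hence
\[
W=\Theta\big(n^{2/(k(k+1))}\big).
\]
By Rolle's theorem and induction on $m$, the function $f_c$ has at most $m-1$ real zeros for every nonzero $c\in\R^m$. Consequently,
\begin{equation}
\label{eq:inj}
c\mapsto\big(f_c(x_1),\ldots,f_c(x_m)\big)\ \text{ is injective on $\R^m$ for all distinct }x_1,\ldots,x_m.
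\end{equation}

\subsection{Attention and recurrent layers}

\begin{definition}
A \textbf{causal softmax layer} is given by matrices $K,Q,V\in\R^{d\times d}$ and a ReLU network $\mathcal N\colon\R^d\to\R^d$. It maps $(x_1,\ldots,x_n)$ to $(y_1,\ldots,y_n)$, where
\[
y_i=\mathcal N\left(x_i+\frac{\sum_{j\le i}e^{\langle Kx_j,Qx_i\rangle}\,Vx_j}{\sum_{j\le i}e^{\langle Kx_j,Qx_i\rangle}}\right).
\]
Its size is $3d^2$ plus the number of parameters of $\mathcal N$.
\end{definition}

\begin{definition}
A \textbf{fingerprint layer} is a layer in which each output $y_i$ is computed, with arithmetic complexity at most $t$, from $x_i$ and from a vector in $\R^p$ called the fingerprint. The fingerprint is an arbitrary function of $x_1,\ldots,x_{i-1}$. The size of the layer is $\max(d,p+t)$.
\end{definition}

The least size of a layer in the second sense is its \emph{causal complexity}. \citet{indexing2026} introduced this notion and showed that RNN, SSM and causal linear-attention layers of size $n^{o(1)}$ have causal complexity $n^{o(1)}$. The fingerprint is the recurrent state.

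\section{Soft Indexing and the Depth of Causal Transformers}

\begin{theorem}
\label{thm:main}
Let $k\ge1$, and let $W\ge 2$ be even.
\begin{itemize}
\item[a)] For every $B$, the task $\SI(k,W,B)$ is solved by $k$ causal softmax layers of dimension $3k+2$ and size $O(k^2)$.

\item[b)] For every $B$, it is also solved by one SSM layer followed by $k-1$ causal softmax layers, all of dimension $W+3k+2$.

\item[c)] For every $S$ there is $B_0$ such that the following holds for all $B\ge B_0$. Suppose that $\SI(k,W,B)$ is solved by at most $S$ layers of dimension $d$ and size at most $S$. Suppose that at most $k-1$ of them are causal softmax layers, and the others are fingerprint layers whose fingerprints have total dimension $p$. Then
\[
kd+p>\frac{W}{5k}.
\]
\end{itemize}
\end{theorem}

Taking $k=L+1$ and $S=n$, and letting $W$ grow, we obtain the hierarchy.

\begin{corollary}
For every $L$ there is a family of tasks that is solved by $L+1$ causal softmax layers of size $O(1)$, but not by $L$ causal softmax layers of size $n^{o(1)}$. This remains so if $n^{o(1)}$ RNN, SSM or causal linear-attention layers of size $n^{o(1)}$ are added.
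\end{corollary}

We prove items a) and b) now. Item c) takes the next two sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}, items a) and b)]
\leavevmode
\begin{itemize}
\item[a)] We use coordinates $\mathrm{val}_t$ and $\mathrm{key}_t$ for $t\in[k]$, coordinates $\mathrm{idx}_t$ for $t\in[k+1]$, and a coordinate $\mathrm{flag}$. The $j$-th entry of the $t$-th table is embedded with $\mathrm{val}_t=c^{(t)}_j$ and $\mathrm{key}_t=\ln j$. The last token is embedded with $\mathrm{flag}=1$ and $\mathrm{idx}_t=w_t$, where $w_{k+1}=0$. All other coordinates are $0$.

Let $M$ be large. In layer $t$, a position holding $x$ gives a position holding $x'$ the score
\[
\mathrm{idx}_t(x)\,\mathrm{key}_t(x')+\mathrm{flag}(x)\,\mathrm{flag}(x')\ln M .
\]
The vector $Vx'$ has $MW\,\mathrm{val}_t(x')$ in the coordinate $\mathrm{idx}_{t+1}$ and zeros elsewhere. The network $\mathcal N$ is the identity. Thus the coordinates $\mathrm{val}$, $\mathrm{key}$ and $\mathrm{flag}$ never change.

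Let $\xi_t$ be the value of $\mathrm{idx}_t$ at the last position after $t-1$ layers. Then $\xi_1=w_1$ and
\[
\xi_{t+1}=w_{t+1}+W f_{c^{(t)}}(\xi_t)\cdot\frac{M}{M+(n-1-m_t)+\sum_{j\le m_t}j^{\xi_t}} .
\]
By induction, $\xi_{t+1}\to Wi_t+w_{t+1}$ as $M\to\infty$. There are finitely many inputs, so for some $M$ we have $|\xi_{k+1}/W-i_k|<1/2$ on all of them. We let $A_\gamma y=\gamma\,\mathrm{idx}_{k+1}(y)/W-\gamma^2\,\mathrm{flag}(y)/2$. This is largest at the integer $\gamma$ nearest to $\xi_{k+1}/W$, which is $i_k$.

\item[b)] Add $W$ coordinates to the embedding, and write the entry $c^{(1)}_j$ in the $j$-th of them. An SSM layer that sums its inputs holds the whole table $c^{(1)}$ in its state at the last position. Its output map adds $W\sum_j c^{(1)}_je^{w_1\ln j}$ to $\mathrm{idx}_2$, which takes $O(W)$ operations. We then apply layers $2,\ldots,k$ from item a).\qedhere
\end{itemize}
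\end{proof}

\section{One Real Number Costs One Coordinate}

A \emph{line} in $[N]^m$ is a set obtained by fixing all coordinates but one. The free coordinate is the \emph{direction} of the line. There are $mN^{m-1}$ lines. The inequality of \citet{loomis1949} says that if $E\subseteq[N]^m$ meets $\ell_a$ lines of direction $a$, then $\ell_1\cdots\ell_m\ge|E|^{m-1}$. In particular, $E$ meets at least $|E|^{1-1/m}$ lines.

\begin{lemma}
\label{lem:one}
For all $m\ge2$, $C\ge1$ and $\delta>0$ there is $G$ such that the following holds for all $N\ge G$. Let $E\subseteq[N]^m$ have at least $\delta N^m$ elements, and let $\tau\colon E\to\R$. For each line $\lambda$, let $I_\lambda\subseteq\R$ be a union of at most $C$ intervals that contains $\tau(E\cap\lambda)$. Then there are a direction $a$ and a real number that belongs to $I_\lambda$ for at least a $1/G$ fraction of the lines $\lambda$ of direction $a$.
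\end{lemma}

\begin{proof}
Choose an integer $G\ge1/\delta$ such that
\[
G\cdot\big(\delta/(2G)\big)^{1-1/m}\ge m(C+1).
\]
Then $|E|\ge\delta G^2\ge G$. Sort $E$ by the value of $\tau$, breaking ties arbitrarily, and cut it into consecutive groups $E_1,\ldots,E_G$ with at least $\delta N^m/(2G)$ elements each. Let $\tau_g=\max\tau(E_g)$. By the Loomis--Whitney inequality and the choice of $G$, there are at least $(C+1)\cdot mN^{m-1}$ pairs $(\lambda,g)$ such that $\lambda$ meets $E_g$.

Suppose that $\lambda$ meets exactly the groups $g_1<\dots<g_r$, and pick $v_i\in\lambda\cap E_{g_i}$. The numbers $\tau(v_1)\le\dots\le\tau(v_r)$ lie in $I_\lambda$. Hence there are at most $C-1$ values of $i<r$ for which $\tau(v_i)$ and $\tau(v_{i+1})$ lie in different connected components of $I_\lambda$. For every other $i<r$ we have $\tau_{g_i}\in I_\lambda$, because $\tau(v_i)\le\tau_{g_i}\le\tau(v_{i+1})$. So $\tau_g\in I_\lambda$ for at least $r-C$ values of $g$.

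Summing over all lines, we get at least $mN^{m-1}$ pairs $(\lambda,g)$ with $\tau_g\in I_\lambda$. Thus some $\tau_g$ belongs to $I_\lambda$ for at least a $1/G$ fraction of all lines, and therefore for at least this fraction in some direction.
\end{proof}

In the next lemma, one should think of $T_v$ as the set of messages $\theta$ that are compatible with the values $v$. On full tuples $v\in[N]^m$ these sets may well be pairwise disjoint. The lemma says that a constant fraction of them share a point once $p$ of the coordinates are forgotten.

\begin{lemma}
\label{lem:fix}
Let $1\le p<m$ and $\delta>0$, and fix finitely many definable families of subsets of $\R^p$. There is $G$ such that the following holds for all $N\ge G$. Suppose that for each nonempty $J\subseteq[m]$ and each $v\in[N]^J$ we are given a set $T_v$ from these families, so that
\begin{itemize}
\item $T_v\subseteq T_{v'}$ whenever $v'$ is a restriction of $v$;
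\item $T_v\neq\varnothing$ for at least a $\delta$ fraction of $v\in[N]^m$.
\end{itemize}
Then there are a set $J$ of size $m-p$ and a point $\theta^*\in\R^p$ such that $\theta^*\in T_v$ for at least a $1/G$ fraction of $v\in[N]^J$.
\end{lemma}

\begin{proof}
We choose the coordinates of $\theta^*$ one at a time. After $q$ steps we have numbers $\theta^*_1,\ldots,\theta^*_q$ and a set $J_q$ of size $m-q$. Let $E_q$ be the set of $v\in[N]^{J_q}$ such that $T_v$ has a point beginning with $\theta_1^*,\ldots,\theta_q^*$. We maintain that $E_q$ has density at least $\delta_q>0$, where $\delta_q$ depends only on $m$, $\delta$ and the families. Initially $J_0=[m]$ and $\delta_0=\delta$.

Let $q<p$, so that $|J_q|\ge2$. For $v\in E_q$, pick a point of $T_v$ beginning with $\theta_1^*,\ldots,\theta_q^*$, and let $\tau(v)$ be its next coordinate. A line $\lambda$ of direction $a$ in $[N]^{J_q}$ is given by a tuple $v'\in[N]^{J_q\setminus\{a\}}$. Set
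\[
I_\lambda=\{x\in\R:\ T_{v'}\text{ has a point beginning with }\theta^*_1,\ldots,\theta_q^*,x\}.
\]
This set contains $\tau(E_q\cap\lambda)$ by the first assumption. Treating $\theta_1^*,\ldots,\theta_q^*$ as additional parameters, we see that all sets $I_\lambda$ belong to finitely many definable families, determined by $q$ and the given ones. By Theorem~\ref{thm:omin}, each $I_\lambda$ is a union of at most $C$ intervals, where $C$ depends only on the given families.

Lemma~\ref{lem:one} now gives a constant $G^{(q)}$ and, if $N\ge G^{(q)}$, a direction $a$ and a number $\theta^*_{q+1}$. We continue with $J_{q+1}=J_q\setminus\{a\}$ and $\delta_{q+1}=1/G^{(q)}$. The lemma follows after $p$ steps, with $G=\max_q G^{(q)}$.
\end{proof}

To apply this lemma, we need to express correctness by a formula that does not grow with the alphabet. The condition ``$y$ decodes to $\gamma$'' consists of $|\Gamma|-1$ inequalities. We show that two of them, suitably chosen, already exclude almost all outputs. Call a set of the form
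\[
\{y\in\R^s:\ \langle a,y\rangle>\alpha,\ \langle b,y\rangle>\beta\}
\]
a \emph{wedge}. Wedges form a definable family, which includes $\R^s$ itself.

\begin{lemma}
\label{lem:wedge}
For all $s\ge1$ and $\varepsilon>0$ there is $N_*$ with the following property. For every initial segment $\Gamma$ of the positive integers and every $A\in\R^{\Gamma\times s}$ there are wedges $U_\gamma$, $\gamma\in\Gamma$, such that
\begin{itemize}
\item $U_\gamma$ contains every $y$ that decodes to $\gamma$;
\item for every $y\in\R^s$ and every $N\in\Gamma$, at most $\varepsilon N+N_*$ outputs $\gamma\le N$ satisfy $y\in U_\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z=3s+3$. Call a set of $z$ outputs a \emph{zigzag} if, for some $y$, the scores $A_\gamma y$ alternately strictly rise and strictly fall as $\gamma$ runs through the set in increasing order.

We claim that any $4s+4$ outputs $g_1<\dots<g_{4s+4}$ include $z$ that do not form a zigzag. The $s+1$ vectors $\Delta_i=A_{g_{3i}}-A_{g_{3i-1}}$ satisfy a nontrivial relation $\sum_i\mu_i\Delta_i=0$. Build an increasing sequence as follows. For $i=1,\ldots,s+1$, append $g_{3i-2}$ or skip it, and then append $g_{3i-1}$ and $g_{3i}$. Make the choice so that $g_{3i-1}$ gets an odd place in the sequence exactly when $\mu_i\ge0$. Then fill the sequence up to length $z$ from the last $s+1$ outputs. If it were a zigzag, witnessed by $y$, then all numbers $\mu_i\Delta_i y$ with $\mu_i\ne0$ would be nonzero and of the same sign. Their sum is $0$, so the claim follows.

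Fix an integer $R\ge\max(4s+4,(z+1)/\varepsilon)$. By Ramsey's theorem there is $N_*$ such that any $N_*$ outputs include $R$ whose $z$-element subsets are either all zigzags or all non-zigzags. The claim excludes the first case. Call a set of $R$ outputs without zigzags a \emph{chain}. Go through $\Gamma$ in increasing order, putting the outputs on a waiting list, and remove a chain from the list whenever it has $N_*$ elements. For every $N\in\Gamma$, all but fewer than $N_*$ elements of $[N]$ then lie in removed chains contained in $[N]$.

If $\gamma$ has two neighbors $\gamma^-,\gamma^+$ in its removed chain, set
\[
U_\gamma=\{y:\ A_\gamma y>A_{\gamma^-}y,\ A_\gamma y>A_{\gamma^+}y\}.
\]
For all other $\gamma$, set $U_\gamma=\R^s$. The first property is clear. For the second one, fix $y$ and a chain. The scores have fewer than $z$ strict local maxima in the interior of the chain, since otherwise these maxima and the minima between them would contain a zigzag. Counting the two ends, at most $z+1\le\varepsilon R$ elements $\gamma$ of the chain satisfy $y\in U_\gamma$.
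\end{proof}

\section{The Lower Bound}

\subsection{What the last token sees}

We first isolate the properties of the network that the proof uses. Fix $k$ and $W$.

\begin{definition}
A \textbf{reader} of width $s$ consists of definable maps $F_0,\ldots,F_{k-1}$ and $R_{j,t}$, for $j\in[k-1]$ and $t\in[k]$. They take values in $\R^s$ and have a common vector of real weights as an additional argument, which we omit. Given $x,h\in\R^s$ and \textbf{caches} $\kappa_t\in(\R^s)^{m_t}$ for $t\in[k]$, the reader computes
\begin{equation}
\label{eq:reader}
u_1=F_0(x,h),\qquad u_{j+1}=F_j\big(u_j,h,R_{j,1}(\kappa_1,u_j),\ldots,R_{j,k}(\kappa_k,u_j)\big)\quad(1\le j<k).
\end{equation}
We call $R_{j,t}(\kappa_t,u_j)$ the \textbf{reply} of $\kappa_t$ in round $j$.

The reader \textbf{solves} $\SI(k,W,B)$ if one can choose the weights, a matrix $A\in\R^{\Gamma\times s}$, and arbitrary functions
\[
x=x(w),\qquad h=h(c^{(k)},\ldots,c^{(1)}),\qquad\kappa_t=\kappa_t(c^{(k)},\ldots,c^{(t)}),
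\]
so that $u_k$ decodes to $i_k$ on every input.
\end{definition}

Masking enters only through the arguments of $\kappa_t$: the cache of a table does not depend on the tokens after it.

\begin{proposition}
\label{prop:reader}
For every reader of width $s\le W/(5k)$ there is $B_0$ such that the reader does not solve $\SI(k,W,B)$ for any $B\ge B_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item c), from Proposition~\ref{prop:reader}]
We turn the network into a reader of width $s=kd+p$, padding shorter vectors with zeros. Let $x$ be the embedding of the last token, and let $h$ list the fingerprints that all fingerprint layers use at the last position. For each position of table $t$, the cache $\kappa_t$ lists the inputs of the softmax layers at this position. All layers are causal, so $h$ and $\kappa_t$ depend only on the permitted tables.

Let $u_j$ be the input of the $j$-th softmax layer at the last position, and let $u_k$ be the final vector there. The reply of $\kappa_t$ in round $j$ is the contribution of table $t$ to the numerator and the denominator of the attention, which is $d+1$ numbers. The map $F_j$ adds the replies to the contribution of the last token itself, completes the softmax layer, and uses $h$ to apply the fingerprint layers that come before the next softmax layer. The map $F_0$ applies the initial fingerprint layers. If there are fewer than $k-1$ softmax layers, the remaining rounds do nothing.

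All these maps are definable, with the real constants of the layers as weights. Up to these constants, only finitely many readers arise from at most $S$ layers of size at most $S$. Take the largest $B_0$ given by Proposition~\ref{prop:reader} for those of width at most $W/(5k)$.
\end{proof}

\subsection{Many computations with few queries}

We now fix a reader of width $s\le W/(5k)$. We will use positive integers $B_1,\ldots,B_k\le B$, to be chosen at the end. Set
\[
N_0=0,\qquad N_t=B_t\sum_{j\le m_t}j^{WN_{t-1}+W},\qquad\rho_t=m_tW^{k-t}.
\]
Thus $N_t$ is the largest value of $i_t$ when each table $t'$ has entries in $[B_{t'}]$. In particular, $N_k\in\Gamma$. Note also that $m_{t+1}=W\rho_t$.

Suppose that the reader solves $\SI(k,W,B)$, and fix the weights, the matrix $A$ and the functions that witness this. Fix any wedges $U_\gamma$ such that $U_\gamma$ contains all vectors that decode to $\gamma$.

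A \emph{$t$-prefix} is a list of tables $X=(c^{(k)},\ldots,c^{(t)})$ with entries in $[B]$. It determines the caches $\kappa_k,\ldots,\kappa_t$. For an integer $i$ with $0\le i\le N_{t-1}$, let $\ans(X,i,w)$ be the value of $i_k$ obtained from \eqref{eq:task} by starting at $i_{t-1}=i$. It belongs to $\Gamma$ by monotonicity. For the empty $(k+1)$-prefix and $i\in[N_k]$, this value is $i$ itself.

In the following definition the prefix is real, but the caches of the remaining tables are arbitrary vectors, which need not come from any input.

\begin{definition}
\label{def:system}
Let $t\in[k]$. A \textbf{system} over a $t$-prefix $X$ consists of the following.
\begin{itemize}
\item Its \textbf{data}: a vector $h\in\R^s$ and, for each $t'<t$, a finite list of caches in $(\R^s)^{m_{t'}}$.
\item A set of $m_t/W$ \textbf{stems}. A stem selects one cache from each list, offsets $w_1,\ldots,w_{t-1}\in[W]$, and a \textbf{label} $i\in\{0,\ldots,N_{t-1}\}$. Different stems have different labels.
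\end{itemize}
A \textbf{run} is a stem together with offsets $w_t,\ldots,w_k\in[W]$. Its \textbf{index} is $Wi+w_t$. Its vectors $u_1,\ldots,u_k$ are computed by \eqref{eq:reader} from $x(w)$, the vector $h$, the caches of $X$ and the caches selected by the stem. Its \textbf{queries} are the pairs $(j,u_j)$ with $j<t$. We require two properties.
\begin{itemize}
\item[(S1)] Every run satisfies $u_k\in U_{\ans(X,i,w)}$.
\item[(S2)] If the data consist of $D$ real numbers and all runs together have $Z$ distinct queries, then $D+2sZ\le m_t/2$.
\end{itemize}
\end{definition}

A system has $\rho_t$ runs and $m_t$ distinct indices. An index determines the stem and the offset $w_t$. Property (S1) says that a stem with label $i$ behaves as if $i_{t-1}=i$.

Every $1$-prefix has a system. Take the true vector $h$ and a single stem with label $0$. Then (S1) holds because the reader is correct, and (S2) holds because $D=s\le W/2$ and $Z=0$.

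\begin{lemma}
\label{lem:step}
For every $t\in[k]$ there is an integer $G_t$, depending only on the reader and on $N_{t-1}$, with the following property. Suppose that $B_t\ge G_t$ and that every $t$-prefix has a system.
\begin{itemize}
\item[a)] If $t<k$ and $B_t>G_t\rho_t^2$, then every $(t+1)$-prefix has a system.
\item[b)] If $t=k$, then some $y\in\R^s$ belongs to $U_\gamma$ for at least $N_k/G_k$ outputs $\gamma\le N_k$.
\end{itemize}
\end{lemma}

In particular, $G_t$ does not depend on $B$, on $B_t$, on the weights or on the wedges.

\begin{proof}
Fix a $(t+1)$-prefix $Y$, which is empty if $t=k$. For each table $c\in[B_t]^{m_t}$, choose a system over the $t$-prefix $(Y,c)$. The caches of $Y$ are the same in all these systems.

\medskip\noindent\emph{Step 1: fixing the discrete part.}
Number the distinct queries of each system. The \emph{shape} of a system consists of the lengths of its lists, its stems (with caches named by their places in the lists), and the numbers of the queries of each run. By (S2), the number of possible shapes is at most some $H$ that depends only on $k$, $W$ and $N_{t-1}$. Fix the most frequent shape. This fixes the runs and the set $\mathcal I$ of their $m_t$ indices.

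For a table $c$, let $v(c)=(f_c(a))_{a\in\mathcal I}$. Every index is a positive integer not exceeding $WN_{t-1}+W$, so $v(c)\in[N_t]^{\mathcal I}$. By \eqref{eq:inj}, the map $c\mapsto v(c)$ is injective. Hence the tuples $v(c)$ of the tables with the fixed shape make up at least the fraction
\[
\delta=\frac1H\left(\frac{B_t}{N_t}\right)^{m_t}
\]
of $[N_t]^{\mathcal I}$. By the definition of $N_t$, this number does not depend on $B_t$.

\medskip\noindent\emph{Step 2: fixing the real part.}
A \emph{summary} is a vector $\theta\in\R^{m_t/2}$, read as follows. Its first $D$ coordinates are data for the fixed shape. Then, for each of the $Z$ query numbers, it records two vectors in $\R^s$, meant to be the vector of the query and the reply of table $t$ to it. There is enough room by (S2), and the remaining coordinates are ignored.

Given a summary $\theta$ and any $\kappa\in(\R^s)^{m_t}$, we can execute all runs of the shape, using the caches of $Y$, the cache $\kappa$ for table $t$, and the data in $\theta$. Say that $\kappa$ \emph{agrees} with $\theta$ if, in every run and for every $j<t$, the vector $u_j$ and the reply $R_{j,t}(\kappa,u_j)$ are those recorded in $\theta$ under the corresponding query number. We will use the following observation.
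\begin{itemize}
\item[$(*)$] For a fixed $\theta$ and a fixed run, the vectors $u_1,\ldots,u_t$ are the same for all $\kappa$ that agree with $\theta$.
\end{itemize}
Indeed, $u_1=F_0(x(w),h)$ does not involve $\kappa$, and $u_j$ is recorded in $\theta$ for $j<t$. For $t\ge2$, the vector $u_t$ is computed from $u_{t-1}$, from $h$ and from the replies in round $t-1$. The reply of $\kappa$ is recorded, and the other replies come from caches that belong to $Y$ or to $\theta$.

For a nonempty $J\subseteq\mathcal I$ and $v\in[N_t]^J$, let $T_v$ be the set of summaries $\theta$ for which there exists a cache $\kappa$ that agrees with $\theta$ and gives
\begin{equation}
\label{eq:correct}
u_k\in U_{\ans(Y,v_a,w)}\quad\text{in every run whose index $a$ lies in }J.
\end{equation}
We check the assumptions of Lemma~\ref{lem:fix}. The formula that defines $T_v$ is determined by the reader, the shape and $J$. The weights, the caches of $Y$, the vectors $x(w)$ and the at most $\rho_t$ wedges enter it only as parameters. So all sets $T_v$ belong to finitely many definable families, determined by the reader and $N_{t-1}$. Restricting $v$ removes conditions, so it can only enlarge $T_v$. Finally, $T_{v(c)}\neq\varnothing$ for every table $c$ with the fixed shape. To see this, let $\kappa$ be the true cache of $c$ in $(Y,c)$, and let $\theta$ record the data, the queries and the replies in its system. Then \eqref{eq:correct} is just (S1), because
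\[
\ans\big((Y,c),i,w\big)=\ans\big(Y,f_c(Wi+w_t),w\big).
\]

Let $G_t$ be the constant from Lemma~\ref{lem:fix} for these families, $m=m_t$, $p=m_t/2$ and $\delta$. Since $N_t\ge B_t\ge G_t$, we obtain a set $J$ of $m_t/2$ indices and a summary $\theta^*$ such that
\[
E=\{v\in[N_t]^J:\ \theta^*\in T_v\}
\]
has density at least $1/G_t$.

\medskip\noindent\emph{Step 3: item b).}
Let $t=k$. Take a run whose index $a$ lies in $J$. By $(*)$, its final vector $u_k$ has the same value $y$ for all $\kappa$ that agree with $\theta^*$. As $Y$ is empty, \eqref{eq:correct} gives $y\in U_{v_a}$ for all $v\in E$. The coordinate $v_a$ takes at least $N_k/G_k$ values on $E$.

\medskip\noindent\emph{Step 4: item a).}
Let $t<k$ and $r=2W^{k-t}$, so that $r|J|=\rho_t$. We choose $v^1,\ldots,v^r\in E$ one after another so that all their $\rho_t$ coordinates are distinct. This is possible: at each step, the fraction of tuples in $[N_t]^J$ that repeat one of their own values or an earlier value is at most $\rho_t^2/N_t<1/G_t$. For each $b\in[r]$, let $\kappa^b$ be a cache that witnesses $\theta^*\in T_{v^b}$.

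We now define a system over $Y$. Its data are the data in $\theta^*$, together with the list $\kappa^1,\ldots,\kappa^r$ for table $t$. It has one stem for each $b\in[r]$ and $a\in J$. The index $a$ determines an old stem and an offset $w_t$. The new stem selects the caches and offsets of this old stem, the cache $\kappa^b$, the offset $w_t$, and the label $v^b_a$. This gives $\rho_t=m_{t+1}/W$ stems with distinct labels in $[N_t]$.

Each new run is an old run with index $a\in J$, executed with $\theta^*$ and $\kappa^b$. Hence (S1) follows from \eqref{eq:correct}. For (S2), the new data consist of
\[
D'\le m_t/2+r\,m_t s\le\rho_t/2+2s\rho_t
\]
numbers. The queries of a new run are the pairs $(j,u_j)$ with $j\le t$. By $(*)$, they depend on the old run but not on $b$. So there are $Z'\le t\rho_t$ distinct queries. Using $t+1\le k$ and $5ks\le W$, we get
\[
D'+2sZ'\le\Big(\frac12+2s(t+1)\Big)\rho_t\le\frac{5ks}{2}\,\rho_t\le\frac{W\rho_t}{2}=\frac{m_{t+1}}{2}.\qedhere
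\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reader}]
For $t=1,\ldots,k-1$ in turn, set $B_t=G_t\rho_t^2+1$. This is well defined, since $G_t$ depends only on the reader and on $B_1,\ldots,B_{t-1}$. These choices determine $G_k$. Let $N_*$ be given by Lemma~\ref{lem:wedge} for $s$ and $\varepsilon=1/(2G_k)$. Set $B_k=G_k(2N_*+1)$ and $B_0=\max(B_1,\ldots,B_k)$. All these numbers depend only on the reader.

Suppose that the reader solves $\SI(k,W,B)$ for some $B\ge B_0$, and take the wedges given by Lemma~\ref{lem:wedge} for its matrix $A$. Every $1$-prefix has a system, so by item a) of Lemma~\ref{lem:step} every $k$-prefix has one. Item b) and Lemma~\ref{lem:wedge} then give
\[
\frac{N_k}{G_k}\le\frac{N_k}{2G_k}+N_* ,
\]
that is, $N_k\le 2G_kN_*$. This contradicts $N_k\ge B_k$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:reader} also covers layers with several heads, hard attention, rotary encodings, SiLU activations and layer normalization, as these are definable. For rotary encodings, the rotations at the $n$ positions are treated as weights. The only property of definable sets that we used, apart from closure under first-order operations, is Theorem~\ref{thm:omin}. It remains true when the Gaussian error function is added~\citep{speissegger1999}, so GELU is covered too.
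\end{remark}

\begin{remark}
About $f_c(x)$ we used only \eqref{eq:inj} and the fact that it is a linear form in $c$ whose coefficients are positive integers, nondecreasing in the positive integer $x$. The lower bound therefore holds also for $f_c(x)=\sum_j c_jx^{j-1}$, that is, for composing $k$ polynomials given by their coefficients.
\end{remark}

\section{Conclusion}

We showed that each attention layer of a masked transformer adds expressive power even when the arithmetic is exact, and that small recurrent layers cannot make up for it. A real number can store a whole table, but fixing this number costs us only one of the values read from the table. This is enough to carry a multi-layer communication argument over to the reals.

Three questions remain open. The first is whether the hierarchy holds over alphabets of polynomial size. A proof would have to use the size of the MLPs, because over a given alphabet one layer of constant dimension with a large enough MLP solves every task. The second is whether it holds for tasks with a one-bit output, since our proof uses the large output alphabet in an essential way. The third is to separate depths in this model without masking.

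\end{document}
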